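# LOCAL MINIMA OF THE κTH LARGEST EIGENVALUE AND OF ITS SMOOTH APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## Summary

The largest eigenvalue of an affine family of symmetric matrices is convex in the parameters. In general the $\kappa$th largest is only a difference of convex functions. Shi [10] smoothed it by first smoothing the $\kappa$th largest component of a vector and then composing with the eigenvalue map. The error bound and strong semismoothness survive this composition. The $\kappa$th largest component has one more property that matters for a local method: on an affine family with $m$ parameters, its number of strict local minima is bounded independently of the dimension $n$.

We show that this property is lost as completely as possible. For fixed $m\ge2$ and $2\le\kappa\le n/2$, the $\kappa$th largest eigenvalue can have on the order of $n^{m+1}$ strict local minima, while all $n$ eigenvalues together never have more than $n(n-1)^m$. Every continuous approximation with bounded error has this order of local minima, or more, on a suitable family. The same construction shows that the maximal number of components of a sublevel set has order $n^m$. Our constants depend on $m$, and we do not settle the case $m=1$.

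As an application, for each fixed $k\ge3$ the maximal number of components of a transversal intersection of $k$ real quadrics in $\mathbb{RP}^n$ has order $n^{k-1}$.

Chapter 1 discusses earlier work and Chapter 2 gives the upper bounds. Chapter 3 represents rapidly oscillating functions by small quadratic forms. Chapter 4 proves the main theorem, and Chapter 5 contains the application.

## List of Notation

- $\mathcal S_n$ is the space of real symmetric $n\times n$ matrices. The eigenvalues of $X\in\mathcal S_n$ are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$.
- An *affine family* is a map $A(y)=A_0+\sum_{i=1}^m y_iA_i$ from $\mathbb R^m$ to $\mathcal S_n$.
- A quadratic form is identified with its matrix, and $X\succeq0$ means that $X$ is positive semidefinite.
- A form $Q(u,x)$ is *positive definite in $x$* if $Q(0,x)>0$ for all $x\neq0$.
- $|\cdot|$ is the Euclidean norm. The components of a set are its connected components.

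## Chapter 1. Introduction

We begin with a small example. Let $a_1,\dots,a_N$, $N\ge3$, be the vertices of a regular polygon on the unit circle, and let

$$A(y)=\begin{pmatrix}y_1&y_2\\y_2&-y_1\end{pmatrix}\oplus\operatorname{Diag}(a_1^Ty-2,\dots,a_N^Ty-2).$$

Then

$$\lambda_2(A(y))=\max\{-|y|,\ \max_j a_j^Ty-2\}.$$

On the ray through a unit vector $e$, the minimum is $-2/(1+\max_j a_j^Te)$. Hence there are exactly $N$ global minimizers. By Clarkson's theorem [5], a diagonal family with two parameters allows $\lambda_2$ at most three strict local minima. So eigenvalues behave differently from components, and we ask how large the difference can be.

The question bears on the smoothing function of [10],

$$\phi_\kappa(\varepsilon,X)=g_\kappa(\varepsilon,\lambda(X))-g_{\kappa-1}(\varepsilon,\lambda(X)),$$

where $g_\kappa$ is the entropy smoothing of the sum of the $\kappa$ largest components. By [10, (4.6)],

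$$|\phi_\kappa(\varepsilon,X)-\lambda_\kappa(X)|\le\varepsilon n\ln2,\qquad \varepsilon>0.\tag{1.1}$$

One might hope that for small $\kappa$ this function, or a better smoothing, has few local minima on affine families. We will rule this out.

The closest earlier result known to us is due to Degtyarev, Itenberg and Kharlamov [6]. They proved that the maximal number of components of a regular intersection of three real quadrics in $\mathbb{RP}^n$ lies between $n^2/4+O(n)$ and $3n^2/8+O(n)$. They use Hilbert's construction of plane curves near a conic, together with Agrachev's correspondence between the topology of such an intersection and the inertia of the associated matrices (see [1]). Thus our results on sublevel sets for $m=2$ and on quadrics for $k=3$ are essentially theirs, and their constants are better.

Their method needs determinantal representations of plane curves, which general hypersurfaces of higher dimension do not have. We know of no earlier lower bound of the sharp order for components when $m\ge3$, or for local minima of $\lambda_2$ when $m\ge2$. The Morse theory of ordered eigenvalues in [4] concerns the different question of which critical points are forced by topology.

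We construct the matrices directly, from classical ingredients: symmetric linearization [7], series and parallel sums [3], and rational functions with geometrically spaced nodes, as in [11]. The idea of multiplying oscillations stage by stage is familiar from deformed products [2]. The main new step is Theorem 3.4. It allows each stage to gain a factor proportional to $n$ at the cost of a single parameter, and that parameter has a positive semidefinite coefficient.

## Chapter 2. Upper Bounds

### 2.1 Wells

We count local minima in a way that is stable under approximation.

**Definition 1.** Let $f:\mathbb R^m\to\mathbb R$ be continuous. A bounded open set $W$ is a *well of $f$ at level $t$* if $f<t$ at some point of $W$ and $f>t$ on $\partial W$.

A well contains a local minimizer of $f$ and a component of $\{f<t\}$. It is also a well of every continuous function sufficiently close to $f$ on $\overline W$. Any finite set of strict local minimizers can be enclosed in disjoint wells, one for each.

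### 2.2 The κth largest component

Clarkson [5] proved that the $i$-level of a generic hyperplane arrangement in $\mathbb R^{m+1}$ has at most $\binom{i+m}{m}$ local minima. Since wells survive a small perturbation to general position, we have the following statement.

**Proposition 2.1** [5]. *The $\kappa$th largest of $n$ affine functions on $\mathbb R^m$ has at most $\binom{\kappa-1+m}{m}$ disjoint wells.*

### 2.3 The κth largest eigenvalue

The following bounds come from standard arguments.

**Proposition 2.2.** *Let $A$ be an affine family with $n\ge2$.*

*(a) If $\lambda_\kappa(A(\cdot))$ has $w_\kappa$ disjoint wells for each $\kappa$, then $\sum_\kappa w_\kappa\le n(n-1)^m$.*

*(b) Every set $\{y:\lambda_\kappa(A(y))<t\}$ has at most $6(2n)^m$ components.*

*Proof.* Let $\psi(y,t)=\det(tI-A(y))$.

(a) For $\delta>0$, the operator $1+\delta\partial_t$ preserves real-rootedness, lowers the multiplicity of each root by one, and creates only simple new roots [9]. Hence $\psi_\delta=(1+\delta\partial_t)^{n-1}\psi$ has $n$ simple real roots $\mu_1(y)>\dots>\mu_n(y)$. They are smooth in $y$ and converge locally uniformly to the eigenvalues as $\delta\to0$.

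Fix a small $\delta$. By Sard's theorem, there is an arbitrarily small $a\in\mathbb R^m$ such that each $\nu_\kappa(y)=\mu_\kappa(y)+a^Ty$ has only nondegenerate critical points. Each given well then contains a critical point $y$ of the corresponding $\nu_\kappa$.

Put $\chi(y,t)=\psi_\delta(y,t-a^Ty)$. Near $(y,\nu_\kappa(y))$ we have $\chi=(t-\nu_\kappa)U$ with $U\ne0$. So this point solves $\chi=0$, $\nabla_y\chi=0$, and the Jacobian determinant of the system there is $\pm U^{m+1}\det\nabla^2\nu_\kappa\neq0$. Different wells give different solutions. By Bézout's theorem there are at most $n(n-1)^m$ nonsingular solutions.

(b) Take finitely many points in distinct components. Choose $t'<t$ so that, at each of them, $\lambda_\kappa<t'$ and $\psi(\cdot,t')\ne0$. The sign of $\lambda_\kappa-t'$ is constant on each component of $\{\psi(\cdot,t')\ne0\}$, so the points lie in distinct components of that set. By Warren's theorem [12], the complement of a hypersurface of degree at most $n$ in $\mathbb R^m$ has at most $6(2n)^m$ components. □

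## Chapter 3. Representation of Oscillating Functions

From now on $m\ge2$ and $N\ge1$ are integers.

### 3.1 Preliminaries

The first lemma adds a penalty to a standard symmetric linearization [7].

**Lemma 3.1.** *Let $F(\tau)=\sum_{j=0}^d\tau^jF_j$ with $F_j\in\mathcal S_p$ and $d\ge1$, and let $T\subset(0,\infty)$ be compact. There is a form*

$$q_\tau(x)=x^T(\tau^{-1}M_-+M_0+\tau M_+)x,\qquad x=(x_0,\dots,x_d)\in(\mathbb R^p)^{d+1},$$

*with $M_\pm\succeq0$, such that for every $\tau\in T$:*

*(a) $q_\tau$ is positive definite in $(x_1,\dots,x_d)$;*

*(b) at the point $x_j=\tau^jx_0$ we have $\nabla_{x_i}q_\tau=0$ for $i\ge1$, $\nabla_{x_0}q_\tau=2F(\tau)x_0$, and $q_\tau=x_0^TF(\tau)x_0$.*

*Proof.* Put $F_j=0$ for $j>d$, and define

$$q_\tau(x)=\sum_{i,j=0}^d x_i^TF_{i+j}x_j-\frac1\tau\sum_{i,j=1}^d x_i^TF_{i+j-1}x_j+\frac K\tau\sum_{j=1}^d|x_j-\tau x_{j-1}|^2.$$

The coefficient of $\tau$ is $K\sum_{j<d}|x_j|^2$. The coefficient of $\tau^{-1}$ is $K\sum_{j\ge1}|x_j|^2$ minus a fixed form in $x_1,\dots,x_d$. The last sum is positive definite in $(x_1,\dots,x_d)$, uniformly on $T$. Thus a large $K$ gives $M_\pm\succeq0$ and (a).

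At $x_j=\tau^jx_0$ the last sum has zero gradient. For $i\ge1$,

$$\tfrac12\nabla_{x_i}q_\tau=\sum_{j=0}^d\tau^jF_{i+j}x_0-\sum_{j=1}^d\tau^{j-1}F_{i+j-1}x_0=\tau^dF_{i+d}x_0=0.$$

For $i=0$ only the first sum occurs, and it equals $F(\tau)x_0$. The value follows from $q_\tau=\frac12x^T\nabla q_\tau$. □

The second lemma consists of the series and parallel rules for conductances [3]. Let

$$h(r)=\sum_{j=1}^N\frac{c_j}{r+a_j},\qquad a_j,c_j>0.\tag{3.1}$$

**Lemma 3.2.** *For $r>0$ and every vector $v$,*

$$rh(r)|v|^2=\min_{z_1,\dots,z_N}\sum_{j=1}^Nc_j\Big(|v-z_j|^2+\frac r{a_j}|z_j|^2\Big),\tag{3.2}$$

$$\frac{|v|^2}{h(r)}=\min_{z_1+\dots+z_N=v}\ \sum_{j=1}^N\frac{r+a_j}{c_j}|z_j|^2.\tag{3.3}$$

*After $z_N$ is eliminated in (3.3), both forms on the right are positive definite in the free variables $z_j$. Both are affine in $r$, with positive semidefinite coefficient of $r$.*

*Proof.* The last two sentences are clear from the formulas. The stationary point is $z_j=a_jv/(r+a_j)$ in (3.2) and $z_j=c_jv/((r+a_j)h(r))$ in (3.3). Substitution gives the values. □

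### 3.2 The oscillating functions

**Lemma 3.3.** *There are positive continuous functions $\sigma_1,\dots,\sigma_m$ on $[1,2]$ such that:*

*(a) $\sigma_1$ is a polynomial of degree $N$;*

*(b) $\sigma_{k+1}=\sigma_k^2\,h_k(\sigma_k^4)$, where $h_k$ has the form (3.1);*

*(c) there are $N^m$ closed subintervals of $[1,2]$ with disjoint interiors, each mapped by $\sigma_m$ onto $J_m=[5,\,2\cdot10^N]$.*

*Proof.* We use the following fact. If the image of a compact interval under a continuous function contains $[a,b]$, then some subinterval is mapped onto $[a,b]$, with endpoints going to endpoints. Indeed, take a shortest subinterval whose endpoints are mapped to $a$ and $b$.

We define $h_k$ and $J_k$ for $k=m-1,\dots,1$. Given $J_{k+1}=[a,b]\subset(0,\infty)$, choose $\Omega>1$ with $2bN/\Omega^2\le a$, and put

$$\omega_j=\Omega^{2j},\qquad h_k(r)=\sum_{j=1}^N\frac{2b\,\omega_j^2}{r+\omega_j^4},\qquad J_k=[\omega_1,\Omega\omega_N].$$

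The function

$$Z_k(\sigma)=\sigma^2h_k(\sigma^4)=\sum_{j=1}^N\frac{2b}{\sigma^2/\omega_j^2+\omega_j^2/\sigma^2}$$

satisfies $Z_k(\omega_j)\ge b$ and $Z_k(\Omega\omega_j)\le a$. So $J_k$ contains $N$ disjoint intervals, each mapped by $Z_k$ onto $J_{k+1}$.

Let $\sigma_1$ be the Chebyshev polynomial of degree $N$, rescaled to map $[1,2]$ onto $J_1$. Each of its $N$ monotone branches covers $J_1$. Put $\sigma_{k+1}=Z_k\circ\sigma_k$. By the fact above, each composition multiplies the number of intervals by $N$. □

### 3.3 The representation theorem

Fix these functions and put $\rho_k=\sigma_k^4$.

**Definition 2.** For $k\ge0$, a *$k$-form* is a quadratic form with matrix

$$P_0+sP_1+s^2P_2+\sum_{i=1}^kr_iB_i,\qquad B_i\succeq0.$$

A $k$-form in variables $(u,x)$, $u\in\mathbb R^p$, *represents* a function $G:[1,2]\to\mathcal S_p$ if the following holds whenever $s\in[1,2]$ and $r_i=\rho_i(s)$ for all $i\le k$: the form is positive definite in $x$, and its minimum over $x$ is $u^TG(s)u$.

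Although $\sigma_k$ oscillates at least $N^k$ times, it can be represented with a number of variables that is linear in $N$.

**Theorem 3.4.** *Let $F$ be a polynomial of degree at most $d$, $d\ge2$, with coefficients in $\mathcal S_p$. For $1\le k\le m$, the function $F\circ\sigma_k$ is represented by a $(k-1)$-form with at most $\big((d+2)4^{k-1}-2\big)pN$ variables.*

*Proof.* We use induction on $k$, for all $p$ and $d$ at once.

i) Let $k=1$. Write $F(\sigma_1(s))=F^0+s\widetilde F(s)$, where $\widetilde F$ has degree at most $dN-1$. Apply Lemma 3.1 to $\widetilde F$ with $T=[1,2]$. Then $x_0^TF^0x_0+s\,q_s(x)$ is a $0$-form with $dpN$ variables. It represents $F\circ\sigma_1$, with $u=x_0$.

ii) Assume the statement for some $k<m$. Write $\sigma=\sigma_k(s)$, $\tau=\sigma_{k+1}(s)$ and $r_k=\sigma^4$. By Lemma 3.3(b),

$$\sigma^2\tau=r_kh_k(r_k),\qquad \sigma^2/\tau=1/h_k(r_k).\tag{3.4}$$

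Apply Lemma 3.1 to $F$, with $T$ the range of $\sigma_{k+1}$, and put

$$Q(u,x)=\sigma^2q_\tau(x)+2\sigma(u-\sigma x_0)^T\sum_{j=0}^dF_jx_j+K'|u-\sigma x_0|^2.$$

The form $Q(0,x)$ is positive definite on the subspace $x_0=0$, and its last term is $K'\sigma^2|x_0|^2$. By compactness of $[1,2]$, one large $K'$ makes $Q$ positive definite in $x$ for all $s$.

Consider the point $x_j=\tau^ju/\sigma$, where $u-\sigma x_0=0$. By Lemma 3.1(b), the gradient of $Q$ in $x_i$ vanishes there for $i\ge1$, and

$$\nabla_{x_0}Q=2\sigma^2F(\tau)x_0-2\sigma^2F(\tau)x_0=0.$$

Therefore

$$\min_xQ(u,x)=\sigma^2x_0^TF(\tau)x_0=u^TF(\tau)u.\tag{3.5}$$

By (3.4),

$$Q(u,x)=\frac{|M_-^{1/2}x|^2}{h_k(r_k)}+r_kh_k(r_k)\,|M_+^{1/2}x|^2+\binom ux^{T}\Phi(\sigma)\binom ux,$$

where $\Phi$ is a polynomial of degree at most two with coefficients in $\mathcal S_{(d+2)p}$. Replace the first two terms by the forms in (3.3) and (3.2). Replace the third by a $(k-1)$-form representing $\Phi\circ\sigma_k$. Use separate new variables for the three replacements.

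The result is a $k$-form. When $r_i=\rho_i(s)$ for $i\le k$, it is positive definite in the new variables, and minimizing over them gives $Q$. Hence it is positive definite in $x$ and the new variables jointly. By (3.5) it represents $F\circ\sigma_{k+1}$. Its number of variables is at most

$$(4^k-2)(d+2)pN+2(d+1)pN=\big((d+2)4^k-2\big)pN.\qquad\square$$

## Chapter 4. Local Minima of Eigenvalues

We proceed in two steps:

1. construct wells of $\lambda_1$ for a family that is quadratic in one parameter;
2. remove the square, which turns $\lambda_1$ into $\lambda_2$.

### 4.1 A family with one quadratic parameter

Put $\xi_j=10^j$ and $t_j=10^{6j}$ for $1\le j\le N$. Let $v(\sigma)=(\sigma,\sigma^2)^T$ and

$$E(\sigma,t)=\sum_{i=1}^N\frac{2t}{t+t_i}\,v(\xi_i)v(\xi_i)^T-v(\sigma)v(\sigma)^T.$$

This matrix lets the level $t$ supply one more factor $N$.

**Lemma 4.1.** *$E(\sigma,t_j)$ is positive semidefinite for $\sigma=\xi_j$, but not for $\sigma=\xi_j/2$ or $\sigma=2\xi_j$.*

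*Proof.* For $\sigma=\xi_j$, the $j$th summand cancels the last term.

For the other two values take $u=(1,-1/\xi_j)^T$, so that $u^Tv(\sigma)=\sigma(1-\sigma/\xi_j)$. The $j$th summand contributes nothing to $u^TEu$. A summand with $i<j$ contributes at most $2\xi_i^2=2\xi_j^2\,100^{-(j-i)}$. A summand with $i>j$ contributes at most

$$2\,\frac{t_j}{t_i}\,\frac{\xi_i^4}{\xi_j^2}=2\xi_j^2\,100^{-(i-j)}.$$

The total is at most $4\xi_j^2/99$. This is less than $\xi_j^2/16$, whereas $(u^Tv(\sigma))^2\ge\xi_j^2/16$ at both values of $\sigma$. □

**Lemma 4.2.** *For some $\ell\le4^{m+1}N$ there is a family*

$$H(s,r)=H_0+sH_1+s^2H_2+\sum_{k=1}^{m-1}r_kG_k\in\mathcal S_\ell$$

*such that $G_1$ has exactly one positive eigenvalue and $\lambda_1(H(\cdot))$ has $N^m$ wells at each of the levels $t_1,\dots,t_N$. The projections of these $N^{m+1}$ wells to the $s$-axis are disjoint intervals.*

*Proof.* For $1\le k\le m-1$, take $(k-1)$-forms representing the scalar functions $-\sigma_k^4$ and $\sigma_k^4$. Add $r_ku^2$ to the first and $-r_ku^2$ to the second, and call the results $\Pi_k^+$ and $\Pi_k^-$.

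Suppose that $s\in[1,2]$ and $r_i=\rho_i(s)$ for $i<k$. Then $\Pi_k^\pm\succeq0$ if and only if $\pm(r_k-\rho_k(s))\ge0$. By induction on $k$, for $s\in[1,2]$,

$$\Pi_k^\pm\succeq0\text{ for all }k\text{ and both signs}\iff r=\rho(s):=(\rho_1(s),\dots,\rho_{m-1}(s)).\tag{4.1}$$

Next take an $(m-1)$-form representing $-v(\sigma_m)v(\sigma_m)^T$, with $u\in\mathbb R^2$, and add

$$2\sum_{i=1}^N\Big((v(\xi_i)^Tu-z_i)^2+\frac t{t_i}z_i^2\Big).$$

By (3.2), for $t>0$, $s\in[1,2]$ and $r=\rho(s)$, the resulting form is positive semidefinite exactly when $E(\sigma_m(s),t)\succeq0$.

Write the direct sum of all these forms as $P(s,r)+tC$, where $C\succeq0$. For $s\in[1,2]$ and $t>0$,

$$P(s,r)+tC\succeq0\iff r=\rho(s)\ \text{ and }\ E(\sigma_m(s),t)\succeq0.\tag{4.2}$$

By Theorem 3.4 with $d=4$, its size is

$$\ell\le2\sum_{k=1}^{m-1}6\cdot4^{k-1}N+2(6\cdot4^{m-1}-2)N+N\le4^{m+1}N.$$

The coefficient of $r_1$ is $-u^2$ in $\Pi_1^-$ and is positive semidefinite in every other block. So it has exactly one negative eigenvalue.

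The intervals $[\xi_j/2,2\xi_j]$ are disjoint and lie in $J_m$. Inside each interval of Lemma 3.3(c), choose for each $j$ an interval $[\alpha,\beta]$ that $\sigma_m$ maps onto $[\xi_j/2,2\xi_j]$, with endpoints going to endpoints. These $N^{m+1}$ intervals have disjoint interiors. Fix $R>\max_{k,s}\rho_k(s)$, and associate with $[\alpha,\beta]$ the box

$$W=(\alpha,\beta)\times(-R,R)^{m-1}.$$

By (4.2) and Lemma 4.1, $P+t_jC\succeq0$ at some point of $W$. It fails to be positive semidefinite everywhere on $\partial W$, because the curve $r=\rho(s)$ meets $\partial W$ only at $s=\alpha$ and $s=\beta$.

Put $C_\delta=C+\delta I$ with $\delta>0$. At the chosen point of $W$, the matrix $P+t_jC_\delta$ is positive definite. By compactness, for small $\delta$ it still has a negative eigenvalue everywhere on $\partial W$, for all the boxes at once. Hence

$$H=-C_\delta^{-1/2}P\,C_\delta^{-1/2}$$

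has the required wells. By Sylvester's law of inertia, $G_1$ has exactly one positive eigenvalue. □

### 4.2 Removing the square

Treating $s^2$ as an additional parameter would lose a factor $N$. Instead we encode both $s^2$ and $r_1$ in the single parameter $w=s^2+\eta r_1$, with $\eta>0$ small.

Write $G_1=V\Sigma V^T$, where $\Sigma=\operatorname{Diag}(1,-1,\dots,-1)\in\mathcal S_\ell$ and $V$ is a square matrix, possibly singular. For $y=(s,w,r_2,\dots,r_{m-1})\in\mathbb R^m$, define the affine family

$$A_\eta(y)=\begin{pmatrix}\eta^{-3}\Sigma&\eta^{-2}sV^T\\[2pt] \eta^{-2}sV&H_0+sH_1+w(H_2+\eta^{-1}G_1)+\sum_{k\ge2}r_kG_k\end{pmatrix}\in\mathcal S_{2\ell}.\tag{4.3}$$

**Lemma 4.3.** *For small $\eta$, the homeomorphism $(s,r)\mapsto y$ maps each well of Lemma 4.2 to a well of $\lambda_2(A_\eta(\cdot))$ at the same level.*

*Proof.* Let $(s,r,t)$ range over a compact set. For small $\eta$, the upper left block of $A_\eta(y)-tI$ has one positive and $\ell-1$ negative eigenvalues. Its inverse is $\eta^3\Sigma+O(\eta^6)$. Its Schur complement is therefore

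$$H(s,r)+\eta r_1H_2+\eta^{-1}s^2G_1-tI-\eta^{-1}s^2V\Sigma V^T+O(\eta^2)=H(s,r)-tI+O(\eta).$$

The inertia of a symmetric matrix is the sum of the inertias of an invertible principal block and of its Schur complement. Thus $\lambda_2(A_\eta(y))<t$ if the complement is negative definite, and $\lambda_2(A_\eta(y))>t$ if the complement has a positive eigenvalue. Apply this, with $t$ the level of the well, at the chosen interior point and on the compact boundary of each well. □

### 4.3 The main theorem

**Theorem 4.4.** *Let $m\ge2$ and $2\le\kappa\le n$, and suppose that*

$$N=\left\lfloor\frac{n-\kappa+2}{2^{2m+3}}\right\rfloor\ge1.$$

*There is an affine family $A:\mathbb R^m\to\mathcal S_n$ such that:*

*(a) $\lambda_\kappa(A(\cdot))$ has $N^{m+1}$ disjoint wells, each containing a strict local minimizer;*

*(b) some set $\{y:\lambda_\kappa(A(y))<t\}$ has at least $N^m$ components.*

*Consequently, for fixed $m\ge2$ and uniformly in $2\le\kappa\le n/2$, the maximal number of strict local minima is $\Theta(n^{m+1})$ as $n\to\infty$. The maximal number of components of an open sublevel set is $\Theta(n^m)$.*

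*Proof.* The family $A_\eta$ has size $2\ell\le n-\kappa+2$. Append $\kappa-2$ large positive constant diagonal entries, and fill up to size $n$ with large negative ones. On the closures of the wells, the $\kappa$th eigenvalue of the new family equals $\lambda_2(A_\eta(y))$. Call this function $f$.

Adding $(a^Ty)I$ to the family adds $a^Ty$ to $f$. For small $a$ this preserves all wells and their levels. For each well $W$, the function

$$a\mapsto\min_{y\in\overline W}\big(f(y)+a^Ty\big)$$

is concave, and every minimizer is a supergradient. A finite concave function is differentiable almost everywhere. So we can choose a small $a$ for which the minimizer is unique in every well. This proves (a).

The $N^m$ wells at level $t_1$ give (b). The matching upper bounds are in Proposition 2.2. □

In particular, $\lambda_2$ alone can attain a fixed positive fraction, depending on $m$, of the bound for all eigenvalues together. The second largest component has at most $m+1$ strict local minima.

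**Corollary 4.5.** *Under the assumptions of Theorem 4.4, let $\varphi:\mathcal S_n\to\mathbb R$ be continuous with $\sup|\varphi-\lambda_\kappa|<\infty$. Then $\varphi$ has at least $N^{m+1}$ disjoint wells on some affine family with $m$ parameters. This applies to $\phi_\kappa(\varepsilon,\cdot)$ for every $\varepsilon>0$.*

*Proof.* As $c\to\infty$, the function $\varphi(cA(y))/c$ converges uniformly to $\lambda_\kappa(A(y))$. Use the family $cA$ with $c$ large. The last statement follows from (1.1). □

**Remark.** The construction uses very different scales. We claim no lower bound on the depth of the wells relative to the norms of the $A_i$.

## Chapter 5. Application to Intersections of Real Quadrics

### 5.1 Introduction

For fixed $k$, the sum of the Betti numbers of an intersection of $k$ quadrics in $\mathbb{RP}^n$ is $O(n^{k-1})$ [8]. For $k=3$ the number of components alone can have this order [6]. We extend this to every $k\ge3$. The proof is a direct version, for the family (4.3), of the correspondence in [1].

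### 5.2 The number of components

**Theorem 5.1.** *For each fixed $k\ge3$, the maximal number of components of a transversal intersection of $k$ real quadrics in $\mathbb{RP}^n$ is $\Theta(n^{k-1})$ as $n\to\infty$.*

*Proof.* Only the lower bound remains. Let $m=k-1$ and $M=N^m$. Let $W_1,\dots,W_M$ be the wells at level $t_1$ from Lemma 4.3. Choose $y^i\in W_i$ with $\lambda_2(A_\eta(y^i))<t_1$, and number the wells so that the first coordinates of these points satisfy $s_1<\dots<s_M$.

Choose $R$ so that all the wells lie in $(-R,R)^m$. Append the $2m$ diagonal entries $R\pm y_j$ to $t_1I-A_\eta(y)$, and call the result

$$L(y)=L_0+\sum_{j=1}^m y_jL_j\in\mathcal S_{n'},\qquad n'=2\ell+2m.$$

By (4.3), $(L(y)x)_1=-\gamma\,(x_1-y_1b(x))$, where $\gamma=\eta^{-3}-t_1>0$ and $b$ is a nonzero linear form not involving $x_1$. Put

$$U_s=\{x:x_1=s\,b(x)\},\qquad U=\{x:x_1=b(x)=0\}.$$

The subspace $U$ has codimension one in every $U_s$. The matrix $L(y^i)$ has $n'-1$ positive eigenvalues and is negative on $e_1$. So it is positive definite on $U_{s_i}$, the $L(y^i)$-orthogonal complement of $e_1$.

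i) We find intermediate hyperplanes on which no $L(y)$ is positive semidefinite. Let

$$\Gamma_s=\{y:L(y)\succeq0\text{ on }U_s\}.$$

This set is convex and lies in $[-R,R]^m$, and $\{(s,y):y\in\Gamma_s\}$ is closed. On $\Gamma_s$ the matrix $L(y)$ has at most one negative eigenvalue, so $\lambda_2(A_\eta(y))\le t_1$. Hence $\Gamma_s$ misses $\partial W_i$.

Consider the set of $s\in[s_i,s_{i+1}]$ for which $\Gamma_s$ meets $\overline{W_i}$, and the set for which $\Gamma_s$ meets $\mathbb R^m\setminus W_i$. Both are closed. They are disjoint because $\Gamma_s$ is connected, and they contain $s_i$ and $s_{i+1}$ respectively. They cannot cover the interval, so $\Gamma_{s_i'}=\emptyset$ for some $s_i'\in(s_i,s_{i+1})$.

ii) We construct the quadrics. If $\sum_{j=0}^my_jL_j\succeq0$ on $U_{s_i'}$, the appended entries give $|y_j|\le Ry_0$ for $j\ge1$. Since $\Gamma_{s_i'}$ is empty, all the $y_j$ must vanish. Put $q(x)=(x^TL_jx)_{j=0}^m$. By separation, $0$ is an interior point of the convex hull of

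$$\{q(x):x\in U_{s_i'},\ |x|=1\}.$$

By Carathéodory's theorem, every sufficiently small $a\in\mathbb R^{m+1}$ can be written, for each $i<M$, as

$$a=\sum_{j=0}^{m+1}q(x^{(j)}),\qquad \sum_{j=0}^{m+1}|x^{(j)}|^2=1,\qquad x^{(j)}\in U_{s_i'}.\tag{5.1}$$

Both sums are unchanged when the matrix with columns $x^{(j)}$ is multiplied on the right by an orthogonal matrix. We may therefore assume that $b(x^{(j)})=0$, that is, $x^{(j)}\in U$, for $j\ge1$.

On $\mathcal V=\mathbb R^{n'}\oplus U^{m+1}$ define $Q(\mathbf x)=\sum_{j=0}^{m+1}q(x^{(j)})$. By Sard's theorem, the map $Q(\mathbf x)/|\mathbf x|^2$ on the projective space of $\mathcal V$ has arbitrarily small regular values $a$. For such an $a$,

$$X=\{[\mathbf x]:Q(\mathbf x)=a|\mathbf x|^2\}$$

is a transversal intersection of $k$ quadrics.

iii) We count its components. The form $(1,y^i)\cdot Q$ is positive definite on the hyperplane $\{x^{(0)}\in U_{s_i}\}$. So for small $a$, the set $X$ misses all $M$ of these hyperplanes. In particular $x^{(0)}\notin U$ on $X$, and

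$$[\mathbf x]\mapsto x_1^{(0)}/b(x^{(0)})\in\mathbb{RP}^1$$

is continuous on $X$. It omits $s_1,\dots,s_M$, and by (5.1) it takes the values $s_1',\dots,s_{M-1}'$. Thus $X$ has at least $N^m-1$ components.

Finally, $\dim\mathcal V\le(m+2)(2^{2m+3}N+2m)$. Given a large $n$, take the largest $N$ for which this bound is at most $n+1$. Enlarge $\mathcal V$ to dimension $n+1$, adding the squares of the new coordinates to the zeroth component of $Q$. The argument is unchanged, and $N$ has order $n$. □

## Bibliography

[1] A. Agrachev and A. Lerario, "Systems of quadratic inequalities", *Proc. London Math. Soc., 105* (2012), 622–660.

[2] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes", *Contemp. Math., 223* (1999), 57–90.

[3] W. N. Anderson and R. J. Duffin, "Series and parallel addition of matrices", *J. Math. Anal. Appl., 26* (1969), 576–594.

[4] G. Berkolaiko and I. Zelenko, "Morse inequalities for ordered eigenvalues of generic self-adjoint families", arXiv:2304.04331.

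[5] K. L. Clarkson, "A bound on local minima of arrangements that generalizes the upper bound theorem", *Discrete Comput. Geom., 10* (1993), 427–433.

[6] A. Degtyarev, I. Itenberg and V. Kharlamov, "On the number of components of a complete intersection of real quadrics", in *Perspectives in Analysis, Geometry, and Topology*, Progr. Math. 296, Birkhäuser, 2012, 81–107.

[7] N. J. Higham, D. S. Mackey, N. Mackey and F. Tisseur, "Symmetric linearizations for matrix polynomials", *SIAM J. Matrix Anal. Appl., 29* (2006), 143–159.

[8] A. Lerario, "Complexity of intersections of real quadrics and topology of symmetric determinantal varieties", *J. Eur. Math. Soc., 18* (2016), 353–379.

[9] W. Nuij, "A note on hyperbolic polynomials", *Math. Scand., 23* (1968), 69–72.

[10] Shi Shengyuan, "Smooth convex approximation and its applications", M.Sc. thesis, National University of Singapore, 2004.

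[11] D. J. Newman, "Rational approximation to $|x|$", *Michigan Math. J., 11* (1964), 11–14.

[12] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds", *Trans. Amer. Math. Soc., 133* (1968), 167–178.

**Keywords:** eigenvalue optimization, local minima, smoothing, levels in arrangements, real quadrics
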